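# Critical Time Horizons for Propagations of Chaos in Genetic Particle Models of Directed Polymers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the genetic $N$-particle approximation of a Feynman-Kac flow remains chaotic when the mutation is the simple random walk on $\mathbb Z$ and the potentials are i.i.d. in space and time. Under a one-point KPZ scaling hypothesis, which holds for the log-gamma polymer, the critical horizon has order $(\log N)^3$. On horizons of smaller order, the complete genealogies of $N^a$ particles, $a<1/2$, are asymptotically independent in total variation. On horizons of larger order, with high probability, the whole population at some time misses an interval carrying almost all the Feynman-Kac mass. Under the same hypothesis, the particle Lyapunov exponent has a bias of exact order $(\log N)^{-2}$. By contrast, in dimension $d\ge3$, for non-constant potentials bounded above and below and in weak disorder, this bias is $N^{-\min(1,p^*-1)+o(1)}$, where $p^*$ is the critical moment exponent of the polymer.

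## 1 Introduction

### 1.1 Description of the models

We write $\mu(f)$ for the integral of $f$ against $\mu$, and $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$. The letter $c$ denotes a positive constant which may change at each occurrence and depends only on the law of the potentials.

Let $M$ be the transition of the simple random walk on $\mathbb Z^d$. Let $G_n(x)$, $(n,x)\in\mathbb Z\times\mathbb Z^d$, be independent copies of a positive variable $G$ such that $\mathbb E(G^{s_0}+G^{-s_0})<\infty$ for some $s_0>0$. The *weight* of a path $(x_p,\dots,x_n)$ is
$$\prod_{p\le t<n}G_t(x_t)\,M(x_t,x_{t+1}).$$
It does not involve the potential at the terminal point. We denote by $Q_{p,n}(x,y)$ the total weight of the paths from $(p,x)$ to $(n,y)$, and we set
$$G_{p,n}=Q_{p,n}(1),\qquad \gamma_n=\eta_0Q_{0,n},\qquad Z_n=\gamma_n(1),\qquad \eta_n=\gamma_n/Z_n .$$
Unless stated otherwise, $\eta_0=\delta_0$. Normalizing the weights of the paths $(x_0,\dots,x_n)$ started from $\eta_0$ gives the directed polymer measure $\mathbb Q_n$, whose terminal marginal is $\eta_n$.

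The genetic model $\xi_n=(\xi^1_n,\dots,\xi^N_n)$ starts with all particles at the origin. Each individual of generation $n+1$ independently selects the parent $j$ with probability proportional to $G_n(\xi_n^j)$, and then moves according to $M$. We set
$$\eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad Z_n^N=\prod_{p<n}\eta_p^N(G_p),\qquad \gamma_n^N=Z_n^N\,\eta_n^N .$$
We write $\mathbb P_G$ for the law of the particles given the potentials, and $\mathbb P$ for the joint law.

Let $\zeta_n^i$ be the path formed by $\xi^i_n$ and its ancestors. We use the classical identity [10]
$$\mathbb E_G\Big(\frac{Z_n^N}{N}\sum_{i=1}^Nf(\zeta_n^i)\Big)=Z_n\,\mathbb Q_n(f).\tag{1}$$
It also holds for any deterministic initial configuration, with $\eta_0=\eta_0^N$. The sequence $(\zeta^i_0,\dots,\zeta^i_n)$ is the complete genealogy of the $i$-th particle, including the branches later removed by selection. We denote by $\mathbb P^{(N,q)}_n$ the $\mathbb P_G$-law of the first $q$ complete genealogies.

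The Lyapunov exponent and its particle approximation are
$$\lambda=\lim_{n\to\infty}\tfrac1n\mathbb E\log Z_n,\qquad \lambda_N=\lim_{n\to\infty}\tfrac1n\mathbb E\log Z_n^N .$$
The first limit exists by superadditivity. The second exists because, under $\mathbb P$, the configuration modulo translations is a Doeblin chain: it collapses to a single site with probability at least $(2dN)^{-N}$ at every step. By (1) and Jensen's inequality, $\lambda_N\le\lambda$.

Del Moral, Miclo and Viens [12] studied how fast the block size $q$ and the horizon $n$ may grow with $N$ without destroying the independence of the particles. Their bound for complete genealogies has order $q^2n^3/N$ as long as the ratios $r_{p,n}=\sup G_{p,n}/\inf G_{p,n}$ stay bounded, which is the case under mixing conditions. The mixing case is now well understood. Time marginals are chaotic uniformly in time [10, 17], Lyapunov exponents are approximated at polynomial rates [11], and the bias of $\log Z_n^N$ is of order $n/N$ [4].

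Directed polymers are among the applications named in [12], and they are a standard use of selection algorithms in physics [15]. They satisfy no such mixing condition. When $r_{p,n}$ diverges, upper bounds cannot tell whether chaos is really lost, or what the particle system computes afterwards. These are the two questions treated here.

### 1.2 Outline of results

Let $d=1$. We call $y$ *admissible* at time $n\ge1$ if $|y|\le n/2$ and $n+y$ is even, and we then set $F_n(y)=\log Q_{0,n}(0,y)$. Our hypothesis concerns only the laws of these single variables.

**(KPZ)** *There are constants $0<\kappa_0\le\kappa_1$ and a function $\Lambda$ on $[-\frac12,\frac12]$ with*
$$\lambda-\kappa_1v^2\le\Lambda(v)\le\lambda-\kappa_0v^2,$$
*such that the variables $\mathcal X_n(y)=n^{-1/3}(F_n(y)-n\Lambda(y/n))$, with $y$ admissible, are bounded in $\mathbb L_2$ and satisfy, for every $A>0$,*
$$\liminf_{n\to\infty}\ \min_y\ \mathbb P(\mathcal X_n(y)\le-A)>0,\qquad \liminf_{n\to\infty}\ \mathbb P(\mathcal X_{2n}(0)\ge2)>0.\tag{2}$$

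This hypothesis is expected to hold for a wide class of potentials. It follows from [1, 2, 20] when $1/G$ has a gamma distribution with any shape parameter (see A.2 in the Appendix). **Theorems 1.1 and 1.2 are therefore unconditional for the log-gamma polymer.**

The first theorem locates the critical horizon.

**Theorem 1.1** *Assume $d=1$ and (KPZ).*

*(i) There are functions $W_n$ of the potentials, with $\mathbb P(W_n>b)\le c\,b^{-1/2}$ for all $n\ge1$ and $b>0$, such that for $1\le q\le N$*
$$\big\|\mathbb P_n^{(N,q)}-(\mathbb Q_0\otimes\dots\otimes\mathbb Q_n)^{\otimes q}\big\|_{tv}\le\frac q{\sqrt N}\,\exp\big(W_n\,n^{1/3}\big).\tag{3}$$

*(ii) For every $\delta>0$ there is a constant $C$ with the following property. For all large $N$, with probability at least $1-\delta$ over the potentials, there are a time $n\le C(\log N)^3$ and an interval $I$ such that*
$$\eta_n(I)\ge1-\delta\qquad\text{and}\qquad\mathbb P_G\big(\eta_n^N(I)>0\big)\le\delta .\tag{4}$$

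If $n=o((\log N)^3)$ and $q\le N^a$ with $a<1/2$, the distance in (3) therefore tends to $0$ in probability. If $n/(\log N)^3\to\infty$, it tends to $1$ for every $q$, and even
$$\max_{p\le n}\|\mathrm{Law}_G(\xi_p^1)-\eta_p\|_{tv}\longrightarrow1\quad\text{in probability.}$$
Thus chaos for large blocks of complete genealogies and the accuracy of one time marginal are lost on the same time scale.

The second theorem describes the system beyond that scale.

**Theorem 1.2** *Assume $d=1$ and (KPZ). For all large $N$,*
$$\frac{1}{c\,(\log N)^2}\le\lambda-\lambda_N\le\frac c{(\log N)^2}.$$

The slow rate is caused by the disorder, and not merely by the unbounded state space. To see this, let $d\ge3$ and $\mathbb EG=1$. *Weak disorder* means that the martingale $Z_n$ has a positive limit. Set $p^*=\sup\{p\ge1:\sup_n\mathbb EZ_n^p<\infty\}$.

**Theorem 1.3** *Let $d\ge3$. Assume that $G$ is non-constant, bounded away from $0$ and $\infty$, with $\mathbb EG=1$, and that weak disorder holds. Then*
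$$\lambda-\lambda_N=N^{-\min(1,\,p^*-1)+o(1)} .$$
*If $p^*>2$, then $\lambda-\lambda_N$ has exact order $1/N$.*

The exponents in dimension one have a simple explanation. A population of size $N$ cannot represent a relative mass below $1/N$, while competing routes of duration $n$ have weights differing by factors $\exp(n^{1/3})$. Once $n^{1/3}$ reaches $\log N$, selection can remove the route that will eventually dominate. This costs about $\log N$ in $\log Z_n^N$ every $(\log N)^3$ generations.

A correction of order $(\log N)^{-2}$ was predicted for noisy Fisher-KPP fronts by Brunet and Derrida [7], and proved in [5, 18]. A related analysis for polymers on the complete graph with $N$ vertices is in [9]. These works rest on branching comparisons or exact formulae. Here all particles share one environment, and the exponent comes from its $n^{1/3}$ fluctuations. To our knowledge, neither the critical horizon nor the order of the bias was known in this setting.

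The main new points are Theorem 1.1(ii) and Theorem 1.2. Part (i) is close in spirit to [12], with the ratios $r_{p,n}$ replaced by second moments; a second moment bound for a single ancestral line appears in [14].

Section 2 constructs space-time boxes that paths can reach only with a very small weight. It adapts the endpoint extension and barrier arguments of last passage percolation [3]. Section 3 shows that the particles do not enter these boxes, whatever their initial configuration. In Section 4 we place a very favourable environment in such a box, in the spirit of the modification argument of [6]. This changes the polymer and leaves the particles unchanged.

## 2 Feynman-Kac semi-groups in a random environment

Until Section 4.3 we assume $d=1$ and (KPZ). Multiplying $G$ by a constant changes neither the particles nor $\lambda-\lambda_N$, so we take $\lambda=0$. For admissible $y$ and $a>0$, the hypothesis gives
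$$\mathbb E\,F_n(y)^-\le c\,(n^{1/3}+y^2/n),\qquad \mathbb P\big(F_n(y)>a-\kappa_0y^2/n\big)\le c\,n^{2/3}/a^2 .\tag{5}$$
Superadditivity and the first bound in (5) give
$$\mathbb E\log G_{0,n}(0)\le0,\qquad \mathbb E\,|\log G_{0,n}(0)|\le c\,n^{1/3}.\tag{6}$$

All space-time points $(t,x)$ below have $t+x$ even. For $u=(p,x)$ and $v=(t,y)$ with $p\le t$, we write $Q(u,v)=Q_{p,t}(x,y)$.

A *scale* is an even integer $\ell\ge2$. We put $T=\ell^3$ and $\bar x=x/\ell^2$. To avoid rounding, we say that a property holds *eventually* if it holds for every sufficiently large multiple $\ell$ of some fixed even integer.

### 2.1 Uniform estimates

**Lemma 2.1** *Let $\mathcal U$ be a finite set of pairs $(u,v)$. Let $u_0$ precede every $u$, and let $v_0$ follow every $v$. Suppose that $\mathbb P(\log Q(u_0,u)<-a)\le\epsilon$ and $\mathbb P(\log Q(v,v_0)<-a)\le\epsilon$ for all $(u,v)\in\mathcal U$, where $\epsilon<1$. Then for every real $z$*
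$$(1-\epsilon)^2\ \mathbb P\big(\max_{\mathcal U}\log Q(u,v)>z\big)\le\mathbb P\big(\log Q(u_0,v_0)>z-2a\big).$$

**Proof:** Among the pairs with $\log Q(u,v)>z$, choose one whose $v$ is earliest, breaking ties in a fixed order. The event that a given pair is chosen involves only potentials strictly before $v$, so it is independent of $Q(v,v_0)$. Since $Q(u,v_0)\ge Q(u,v)Q(v,v_0)$, we get
$$\mathbb P\big(\max_u\log Q(u,v_0)>z-a\big)\ge(1-\epsilon)\,\mathbb P\big(\max_{\mathcal U}\log Q(u,v)>z\big).$$
Now choose the latest $u$ with $\log Q(u,v_0)>z-a$. The event that a given $u$ is chosen is independent of $Q(u_0,u)$, and the same argument concludes. ■

**Proposition 2.1** *Let $\kappa=\kappa_0/18$. Let $\mathcal E_\ell(b)$ be the event that*
$$\log Q_{p,t}(x,y)\le\ell\,\big[\,b+|\bar x|-\kappa(\bar y-\bar x)^2\,\big]\quad\text{for all }0\le p\le t\le2T\text{ and all }x,y.\tag{7}$$
*Then $\mathbb P(\mathcal E_\ell(b))\ge1-c\,b^{-1/2}$ for every scale $\ell$ and every $b>0$.*

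**Proof:** We may assume that $b$ is large. For $i,k\in\mathbb Z$, consider the pairs with $0\le p\le t\le 2T$, $|y-x|\le t-p$, $\bar x\in[i,i+1)$ and $\bar y\in[i+k,i+k+1)$. If there is such a pair, then $|k|\ell^2\le3T$.

We apply Lemma 2.1 with $u_0=(-2T,i\ell^2)$ and $v_0=(4T,(i+k)\ell^2)$. By (5) we can take $\epsilon=1/2$ and $a=c\ell$. For these pairs $|\bar x|\ge|i|-1$ and $(\bar y-\bar x)^2\le2k^2+2$. Hence the probability that one of them violates (7) is at most
$$4\,\mathbb P\Big(F_{6T}(k\ell^2)>\ell\,[\,b/2+|i|-2\kappa k^2\,]\Big)\le\frac c{(b/2+|i|+\kappa k^2)^2}.$$
The last inequality follows from (5), because $\kappa_0(k\ell^2)^2/(6T)=3\kappa k^2\ell$. Summing over $i$ and $k$ gives $c\,b^{-1/2}$. ■

Consider the paths which start at time $0$, end at some time $t\le2T$, have at least one endpoint in $[-\ell^2,\ell^2]$, and visit a site $z$ with $|z|\ge R\ell^2$. Let $\mathcal C_\ell(A,R)$ be the event that their total weight is at most $e^{-A\ell}$. This event is decreasing in the potentials.

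**Corollary 2.1** *For all $A,\epsilon>0$ there is an integer $R$ such that $\mathbb P(\mathcal C_\ell(A,R))\ge1-\epsilon$ for every scale $\ell$.*

**Proof:** Choose $b$ with $\mathbb P(\mathcal E_\ell(b))\ge1-\epsilon$. The total weight is bounded by a sum of at most $cT^5\le e^{c\ell}$ terms $Q_{0,s}(x,z)Q_{s,t}(z,y)$, with $|\bar z|\ge R$ and $\min(|\bar x|,|\bar y|)\le1$. Put $r=\max(|\bar z-\bar x|,|\bar y-\bar z|)$. Then $r\ge R-1$ and $|\bar x|+|\bar z|\le2+3r$. On $\mathcal E_\ell(b)$ each term is at most $\exp(\ell[2b+2+3r-\kappa r^2])$, so it suffices to take $R$ large. ■

### 2.2 Favourable boxes and screened boxes

For a scale $h\le\ell$ and an even site $z$, we define the box
$$B_h(z)=\{(t,y):\ T\le t<T+h^3,\ |y-z|\le h^2\}.$$
Its *crossing weight* $\mathcal W_h(z)$ is the total weight of the paths from $(T,z)$ to $(T+h^3,z)$ that stay within distance $h^2$ of $z$. It depends only on the potentials in the box, and its law depends only on $h$.

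**Lemma 2.2** *For every $A>0$ there is $c_A>0$ such that, eventually in $h$, $\mathbb P(\mathcal W_h(z)\ge e^{Ah})\ge c_A$.*

**Proof:** By (2), there is $c_0>0$ such that $\mathbb P(F_T(0)\ge2\ell)\ge2c_0$ for all large scales. Apply Corollary 2.1 with $A=1$ and $\epsilon=c_0$. With probability at least $c_0$, the paths from $(0,0)$ to $(T,0)$ that stay in $[-R\ell^2,R\ell^2]$ then weigh at least $e^{2\ell}-e^{-\ell}\ge e^\ell$.

Choose an integer $k$ with $k^2\ge\max(A,R)$, and use this fact at scale $h/k$ in $k^3$ consecutive time intervals. These events are independent. When all of them occur, $\mathcal W_h(z)\ge e^{k^2h}$. We can take $c_A=c_0^{k^3}$. ■

A box is *$A$-screened* if the paths that start anywhere at time $0$, and end at their first visit to the box, have total weight at most $e^{-A\ell}$.

**Proposition 2.2** *For all $A,\epsilon>0$ there are integers $k,K$ such that eventually, with probability at least $1-\epsilon$, one of the boxes $B_{\ell/k}(j\ell^2)$, $1\le j\le K$, is $A$-screened.*

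**Proof:** *Step 1.* Let $h=\ell/k$. Let $\mathcal S$ be the event that all the paths from time $0$ to points of $B_h(0)$ weigh together at most $2e^{-(A+1)\ell}$. We show that, for a suitable $k$, eventually $\mathbb P(\mathcal S)\ge c_1>0$.

Choose $R$ with $\mathbb P(\mathcal C_\ell(A+1,R))\ge1/2$. For $|i|\le Rk^2$, let $\mathcal D_i$ be the event that
$$\log Q((0,x),v)\le-(A+2)\ell\quad\text{for all }x\in[ih^2,(i+1)h^2]\text{ and }v\in B_h(0).$$
Apply Lemma 2.1 with $u_0=(-h^3,ih^2)$, $v_0=(T+2h^3,0)$ and $a=\ell$. By (5) and Markov's inequality, its parameter $\epsilon$ can be taken equal to $ch/\ell=c/k$. Hence, for large $k$, eventually
$$(1-c/k)^2\,\big(1-\mathbb P(\mathcal D_i)\big)\le\mathbb P\big(F_{T+3h^3}(-ih^2)>-(A+4)\ell\big)\le1-2c_2 .$$
The last bound comes from (2) and $\Lambda\le0$. The constant $c_2>0$ depends on $A$ but not on $k$. We fix $k$ so large that this inequality forces $\mathbb P(\mathcal D_i)\ge c_2$.

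The events $\mathcal D_i$ and $\mathcal C_\ell(A+1,R)$ are decreasing. By Harris' inequality they all occur with probability at least $c_1=\frac12c_2^{2Rk^2+1}$. In that case the paths starting outside $[-R\ell^2,R\ell^2]$ contribute at most $e^{-(A+1)\ell}$. The others contribute at most a polynomial in $\ell$ times $e^{-(A+2)\ell}$. So $\mathcal S$ occurs when $\ell$ is large.

*Step 2.* Choose $J$ with $(1-c_1)^J\le\epsilon/2$, and then $R'$ with $\mathbb P(\mathcal C_\ell(A+1,R'))\ge1-\epsilon/(2J)$. For $z=2jR'\ell^2$, $1\le j\le J$, consider the event that the paths from time $0$ to $B_h(z)$ which stay in the strip $|y-z|<R'\ell^2$ weigh at most $2e^{-(A+1)\ell}$.

The strips are disjoint, so these $J$ events are independent, and each has probability at least $c_1$. With probability at least $1-\epsilon$, one of them occurs together with all $J$ translates of $\mathcal C_\ell(A+1,R')$. The corresponding box then receives a total weight at most $3e^{-(A+1)\ell}\le e^{-A\ell}$. We take $K=2JR'$. ■

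## 3 Asymptotic properties of the unnormalized particle measures

We write $L=\log N$. This section contains three estimates. The first holds for every fixed environment and is proved in A.1 of the Appendix.

**Proposition 3.1** *Let $\chi_n=\max_{p\le t\le n}Z_p\,\gamma_p(G_{p,t}^2)/Z_t^2$. For $1\le q\le N$,*
$$\big\|\mathbb P_n^{(N,q)}-(\mathbb Q_0\otimes\dots\otimes\mathbb Q_n)^{\otimes q}\big\|_{tv}\le5\,\sqrt{q^2(n+1)^3\chi_n/N}.$$

In the other two, the particles start from an arbitrary law on configurations of even sites, independent of the potentials. Uniformity in this law is what allows us to use them after chaos has been lost.

**Proposition 3.2** *For all large $N$, every initial law and every $n$,*
$$\mathbb E\max_{t\le n}\log(1/Z_t^N)\le c\,(L+n/L^2).$$

We call a box *$\epsilon$-hidden* if the $\mathbb P_G$-probability that some particle visits it is at most $\epsilon$. The probability of a trajectory of the system, and its values of $Z^N_t$, involve only the potentials at occupied points. In particular, **whether a box is hidden does not depend on the potentials inside it**.

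**Proposition 3.3** *For every $\epsilon>0$ there are integers $k,K$ such that the following holds eventually. For every $N$ with $L\le\ell\le2L$, every initial law and every even $x$, with probability at least $1-\epsilon$ one of the boxes $B_{\ell/k}(x+j\ell^2)$, $1\le j\le K$, is $\epsilon$-hidden.*

We begin with a truncated martingale, which is defined in any dimension. Fix the potentials, an initial configuration with empirical measure $\mu$, a horizon $n$, and two levels $H,A\ge1$.

Call a point $(t,x)$ *tame* if $G_{t,n}(x)\le H$, and call a path tame if all its points are. Let $\tilde G_t(x)$ be the total weight of the tame paths from $(t,x)$ to time $n$, so that $\tilde G_t\le H$. We set
$$\mathcal M_t=\frac{Z_t^N}N\sum_{i=1}^N1_{\{\zeta_t^i\text{ tame}\}}\,\tilde G_t(\xi_t^i),\qquad\rho=n\wedge\inf\{t:Z^N_{t+1}>A\}.$$
Let $\mathcal F_t$ be the history of the particles up to time $t$. Under $\mathbb P_G$ the variable $Z^N_{t+1}$ is $\mathcal F_t$-measurable, so $\rho$ is a stopping time.

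**Lemma 3.1** *The process $\mathcal M$ is a $\mathbb P_G$-martingale with $\mathcal M_0=\mu(\tilde G_0)$, $\mathcal M_t\le HZ_t^N$ and $\mathcal M_n\le Z_n^N$. Moreover*
$$\mathbb E_G(\mathcal M_\rho-\mathcal M_0)^2\le\frac AN\sum_{t=1}^n\min\big(H\mathcal M_0,\ \mu Q_{0,t}(\tilde G_t^2)\big).$$

**Proof:** The martingale property follows from $\tilde G_t=1_{\rm tame}\,G_t\,M(\tilde G_{t+1})$. Define $\mathcal M'_t$ as $\mathcal M_t$, with $\tilde G_t^2$ in place of $\tilde G_t$. Given $\mathcal F_{t-1}$, the $N$ summands of $\mathcal M_t$ are i.i.d. Its conditional variance is therefore at most $N^{-1}Z_t^N\,\mathbb E_G(\mathcal M_t'\,|\,\mathcal F_{t-1})$, and $Z_t^N\le A$ on $\{t\le\rho\}$. Finally $\mathcal M'_t\le H\mathcal M_t$, and $\mathbb E_G\mathcal M'_t\le\mu Q_{0,t}(\tilde G_t^2)$ by (1). ■

**Proof of Proposition 3.2:** It suffices to consider deterministic initial configurations.

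*Step 1.* Let $\epsilon=10^{-4}$. By (6), Proposition 2.1 and Corollary 2.1, we can fix $b$ and $R$ such that each of the events
$$\{G_{0,T}(0)\ge e^{-b\ell}\},\qquad\mathcal E_\ell(b),\qquad\mathcal C_\ell(b+1,R)$$
has probability at least $1-\epsilon$ at every scale. Let $\ell$ be the largest scale not exceeding $L/(20(b+R))$. We use Lemma 3.1 with $n=T$, $H=N^{1/10}$ and $A=N^{1/4}$.

On the three events, and for large $N$, every point with $t\le T$ and $|\bar y|\le R$ is tame, since $G_{t,T}(y)\le(T+1)e^{(b+R)\ell}$. Hence $\tilde G_0(0)\ge e^{-b\ell}-e^{-(b+1)\ell}\ge N^{-1/10}$. By translation invariance, the expected $\mu$-mass of the sites where $\tilde G_0<N^{-1/10}$ is at most $3\epsilon$. So $\mathcal M_0\ge\frac12N^{-1/10}$ with probability at least $1-6\epsilon$. On this event Doob's inequality gives
$$\mathbb P_G\big(\min_{t\le\rho}\mathcal M_t<\mathcal M_0/2\big)\le\frac{4ATH}{N\mathcal M_0}\le8\,T\,N^{-11/20}.$$
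Outside these exceptional events, $Z_t^N\ge\mathcal M_t/H\ge\frac14N^{-1/5}$ for all $t\le\rho$.

Let $\sigma$ be the first exit time of $Z_t^N$ from $[N^{-1/4},N^{1/4}]$. A downward exit at a time $\sigma\le T$ implies $\sigma\le\rho$. Therefore, for large $N$,
$$\mathbb P\big(\sigma\le T,\ Z^N_\sigma<N^{-1/4}\big)\le10^{-3}.\tag{8}$$

*Step 2.* Let $\Gamma$ be the supremum of $\mathbb E\max_{t\le T}(Z_t^N)^{-4/L}$ over initial configurations. By Jensen's inequality, the conditional expectation of $\eta_t^N(G_t)^{-s}$ given the past is at most $\mathbb EG^{-s}$ for $0<s\le s_0$. So $\Gamma$ is finite for large $N$. The strong Markov property under $\mathbb P$ gives
$$\Gamma\le e+\Gamma\ \mathbb E\big((Z_\sigma^N)^{-4/L};\ \sigma\le T\big).$$
Upward exits contribute at most $e^{-1}$ to the last expectation. At a downward exit, $(Z^N_\sigma)^{-4/L}\le e\max_{t<T}\eta_t^N(G_t)^{-4/L}$. By (8) and the Cauchy-Schwarz and Jensen inequalities, downward exits contribute at most
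$$e\,10^{-3/2}\,\big(T\,\mathbb EG^{-s_0}\big)^{4/(s_0L)},$$
which is below $1/10$ for large $N$. Thus $\Gamma\le2e$, and Jensen's inequality gives $\mathbb E\max_{t\le T}\log(1/Z_t^N)\le L$. We sum this bound over $\lceil n/T\rceil$ consecutive intervals and use $T\ge L^3/c$. ■

**Proof of Proposition 3.3:** By Proposition 3.2 there is $C=C(\epsilon)$ such that the event $\mathcal N=\{\min_{t\le2T}Z_t^N<e^{-C\ell}\}$ has probability at most $\epsilon^2/4$. Then $\mathbb P_G(\mathcal N)\le\epsilon/2$ with probability at least $1-\epsilon/2$. By Proposition 2.2, for suitable $k$ and $K$, one of the boxes is $(C+2)$-screened with probability at least $1-\epsilon/2$.

Fix an environment with both properties, and let $B$ be the screened box. Set
$$Y=\sum_{t\le 2T}\frac{Z_t^N}N\ \#\{i:\ \zeta_t^i\text{ visits }B\text{ for the first time at time }t\}.$$
By (1), $\mathbb E_GY\le e^{-(C+2)\ell}$. If a particle visits $B$ and $\mathcal N$ does not occur, then $Y\ge e^{-C\ell}/N\ge e^{-(C+1)\ell}$. So the $\mathbb P_G$-probability of a visit is at most $\epsilon/2+e^{-\ell}\le\epsilon$. ■

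## 4 Propagations of chaos and Lyapunov exponent estimates

We set $U=3T$. In Lemmas 4.1 and 4.2 and their applications, $N$ and $\ell$ are related by $L\le\ell\le2L$. For large $N$ this interval contains a multiple of any fixed integer, so every property that holds eventually is available.

### 4.1 The critical horizon

**Proof of Theorem 1.1(i):** Let $\ell$ be the smallest scale with $T\ge n$, and let $b\ge1$. The event $\mathcal E_\ell(b)\cap\{Z_T\ge e^{-b\ell}\}$ has probability at least $1-cb^{-1/2}$. On it, for $p\le t\le T$, we have $Z_p\le(T+1)e^{b\ell}$ and
$$\gamma_p(G_{p,t}^2)\le(T+1)^3\,\sup_y\,\exp\big(\ell\,[3b+2|\bar y|-\kappa\bar y^2]\big)\le e^{cb\ell}.$$
The Cauchy-Schwarz inequality gives $Z_T^2\le Z_t\,\gamma_t(G_{t,T}^2)$, so $Z_t\ge e^{-cb\ell}$. Therefore $\chi_n\le e^{cb\ell}$. The claim follows from Proposition 3.1, with $W_n=n^{-1/3}\log\big(5(n+1)^{3/2}\chi_n^{1/2}\big)$. ■

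For part (ii) we first treat a single time interval.

**Lemma 4.1** *For all $\delta\in(0,1/8]$ and $b>0$ there is $c'\in(0,1)$ such that the following holds eventually. Let $\eta_0$ be a finitely supported probability on the even sites, with*
$$\max_x\eta_0(x)\ge e^{-\ell}\qquad\text{and}\qquad\mathbb E(\log Z_U)^+\le b\ell .$$
*Let the particles start from an arbitrary law. Then, with probability at least $c'$, (4) holds for some $n\le U$ and some interval $I$.*

**Proof:** Let $x$ maximize $\eta_0$. Take $k,K$ from Proposition 3.3 with $\epsilon=\delta$, and set $h=\ell/k$ and $z_j=x+j\ell^2$.

By (6) and Jensen's inequality, the conditional expectation of $\log Z_U$ given the potentials before time $t\le2T$ is at least $\log Z_t-c\ell$. Doob's maximal inequality and (5) then provide a constant $C$ such that, with probability at least $7/8$, for all $j\le K$,
$$\max_{t\le2T}Z_t\le e^{C\ell},\qquad Q_{0,T}(x,z_j)\ge e^{-C\ell}.\tag{9}$$

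Let $g=h/k'$ be a smaller scale, and set
$$I_j=[z_j-g^2-1,\ z_j+g^2+1],\qquad I_j'=[z_j-h^2,\ z_j+h^2].$$
Apply Proposition 2.1 at scale $g$ around each point $(T,z_j)$, with failure probability at most $1/(8K)$. If $k'\ge2$ is large enough, then with probability at least $7/8$, for all $j\le K$,
$$\sum_{y\notin I_j'}Q_{s,t}(x',y)\le e^{-g}\qquad\text{for }x'\in I_j\text{ and }T\le s\le t\le T+g^3 .\tag{10}$$

Let $\mathcal A_j$ be the event that $B_h(z_j)$ is $\delta$-hidden, and that (9) and (10) hold for the index $j$ once the potentials in the smaller box $B_g(z_j)$ are replaced by zero. This replacement preserves (9) and (10). So the union of the $\mathcal A_j$ has probability at least $5/8$, and $\mathbb P(\mathcal A_j)\ge1/(2K)$ for some deterministic $j$.

The event $\mathcal A_j$ is independent of the potentials in $B_g(z_j)$. By Lemma 2.2, the event
$$\mathcal A_j\cap\{\mathcal W_g(z_j)\ge e^{(2C+2)\ell}\}$$
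therefore has probability at least some $c'>0$. We work on this event.

Let $n\in[T,T+g^3]$ maximize $\gamma_n(I_j)$, and call the maximum $\Theta$. Following the paths that start at $x$ and cross the small box, we get $\Theta\ge e^{(C+1)\ell}$.

Consider a path ending outside $I'_j$ at time $n$. Either it avoids $B_g(z_j)$, or it visits $I_j$ for the last time at some $s\in[T,n)$. In the second case it is at an endpoint of $I_j$ at time $s$, and it avoids $B_g(z_j)$ from that time on. Hence, eventually,
$$\gamma_n(\mathbb Z\setminus I_j')\le e^{C\ell}+g^3\,\Theta\,e^{-g}\le\delta\,\Theta\le\delta Z_n .$$
Since $\{n\}\times I_j'$ lies in the hidden box $B_h(z_j)$, we obtain (4) with $I=I'_j$. ■

**Proof of Theorem 1.1(ii):** We may assume $\delta\le1/8$. Consider $J$ consecutive time intervals of length $U$. Let $\mathcal G_j$ be generated by the potentials before time $jU$, and let $Y_j=\log(Z_{(j+1)U}/Z_{jU})$. By (6) and Jensen's inequality, $\mathbb EY_j^-\le c\ell$ and $\sum_{j<J}\mathbb EY_j\le0$. Thus $\sum_{j<J}\mathbb EY_j^+\le cJ\ell$.

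Call $j$ *regular* if $\mathbb E(Y_j^+\,|\,\mathcal G_j)\le b\ell$. The expected number of other indices is at most $cJ/b$. We choose $b$, independently of $J$, so that at least $J/2$ indices are regular with probability at least $1-\delta/2$.

For fixed $J$ and large $N$, we have $\max_x\eta_{jU}(x)\ge1/(JU+1)\ge e^{-\ell}$. The measure $\eta_{jU}$ and the $\mathbb P_G$-law of $\xi_{jU}$ are $\mathcal G_j$-measurable. So Lemma 4.1 applies conditionally on $\mathcal G_j$ whenever $j$ is regular. The occurrence of (4) in the $j$-th interval is $\mathcal G_{j+1}$-measurable. The probability that it never occurs is therefore at most $\delta/2+(1-c')^{J/2}$. This is below $\delta$ for a large fixed $J$, and $JU\le24JL^3$. ■

### 4.2 The Lyapunov exponent in dimension one

Fix an initial configuration with empirical measure $\mu$, and a deterministic function $\varphi>0$. We set
$$\Delta=\log\frac{\mu Q_{0,U}(\varphi)}{\gamma_U^N(\varphi)},\qquad D=\log\frac{\mu Q_{0,U}(\varphi)}{\mu(\varphi)} .$$
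By (1), $\mathbb Ee^{-\Delta}=1$. Also $\mu Q_{0,U}(\varphi)\ge\sum_x\mu(x)\varphi(x)Q_{0,U}(x,x)$. Jensen's inequality and (5) now give
$$\mathbb E\Delta\ge0,\qquad\mathbb E\Delta^-\le1,\qquad\mathbb ED^-\le c_3\ell,\tag{11}$$
where $c_3$ depends only on the law of $G$.

**Lemma 4.2** *For every $b>0$ there is $c_b>0$ such that eventually, for all $\mu$ and $\varphi$,*
$$\mathbb P(D>b\ell)\le1/8\quad\Longrightarrow\quad\mathbb E\Delta\ge c_b\,\ell .$$

**Proof:** Let $x$ maximize $\varphi$ on the support of $\mu$. Then $\mu(x)\ge e^{-\ell}$ and $\mu(\varphi)\le\varphi(x)$. Take $k,K$ from Proposition 3.3 with $\epsilon=1/8$, and set $h=\ell/k$ and $z_j=x+j\ell^2$. Let $\mathcal A_j$ be the intersection of the following three events:

1. no particle visits $B_h(z_j)$;
2. $\gamma_U^N(\varphi)\le e^{(b+1)\ell}\varphi(x)$;
3. $Q_{0,T}(x,z_j)\ge e^{-C\ell}$ and $Q_{T+h^3,U}(z_j,x)\ge e^{-C\ell}$.

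The first holds for some $j\le K$ with probability at least $3/4$. The second fails with probability at most $\mathbb P(D>b\ell)+\mathbb P(\Delta<-\ell)\le1/8+e^{-\ell}$. By (5), we can choose $C$ so that the third holds for all $j\le K$ with probability at least $7/8$. Hence $\mathbb P(\mathcal A_j)\ge1/(4K)$ for some deterministic $j$.

The quantity $\mathbb P_G(\mathcal A_j)$ is a sum over trajectories that avoid $B_h(z_j)$. It does not depend on the potentials in that box, so $\mathcal A_j$ is independent of $\mathcal W_h(z_j)$. By Lemma 2.2, the event
$$\mathcal A_j\cap\{\mathcal W_h(z_j)\ge e^{(b+2C+3)\ell}\}$$
has probability at least some constant $2c_b>0$. On this event
$$\mu Q_{0,U}(\varphi)\ge\mu(x)\,e^{-2C\ell}\,\mathcal W_h(z_j)\,\varphi(x)\ge e^{(b+2)\ell}\varphi(x),$$
so $\Delta\ge\ell$. By (11), eventually $\mathbb E\Delta\ge2c_b\ell-1\ge c_b\ell$. ■

**Proof of Theorem 1.2:** The upper bound follows from Proposition 3.2, on dividing by $n$ and letting $n\to\infty$.

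For the lower bound, take $b=32c_3$, and fix $N$ and $\ell$ for which Lemma 4.2 holds. For $0\le j<m$, let $\Delta_{j,m}$ and $D_{j,m}$ be the variables $\Delta$ and $D$ of the interval $[jU,(j+1)U]$, with
$$\mu=\eta^N_{jU},\qquad\varphi=G_{(j+1)U,\,mU}.$$
The pair $(\mu,\varphi)$ is independent of the potentials of this interval. So (11) and Lemma 4.2 apply conditionally on it.

The variables $\Delta_{j,m}$ telescope in $j$:
$$\sum_{j<m}\Delta_{j,m}=\sum_{j<m}\log\frac{\gamma^N_{jU}(G_{jU,mU})}{\gamma^N_{(j+1)U}(G_{(j+1)U,mU})}=\log Z_{mU}-\log Z^N_{mU}.\tag{12}$$

The expectations of $D_{j,m}$ telescope in $m$. For deterministic $\nu$, let $\psi_r(\nu)=\mathbb E\log\nu(G_{0,rU})$. Stationarity of the potentials gives
$$\mathbb E(D_{j,m}\,|\,\xi_{jU})=\psi_{m-j}(\eta^N_{jU})-\psi_{m-j-1}(\eta^N_{jU}).$$
We have $\psi_0=0$. If $\nu$ has at most $N$ atoms, then $\psi_r(\nu)\le cN(rU)^{1/3}$ by (6). Consequently
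$$\sum_{m=j+1}^J\mathbb ED_{j,m}\le cN(JU)^{1/3}.$$

Now choose $(j,m)$ uniformly, and independently of everything else, among the pairs $0\le j<m\le J$. Let $J\to\infty$ with $N$ fixed. The last display gives $\limsup\mathbb ED_{j,m}\le0$. By (11), for large $J$ we have $\mathbb ED_{j,m}^+\le2c_3\ell$, and so $\mathbb P(D_{j,m}>b\ell)\le1/16$.

By Markov's inequality, the conditional probability of $\{D_{j,m}>b\ell\}$ given $(j,m,\mu,\varphi)$ is at most $1/8$ with probability at least $1/2$. Lemma 4.2 and (11) give $\mathbb E\Delta_{j,m}\ge c_b\ell/2$. On the other hand, (12) shows that $\mathbb E\Delta_{j,m}\to(\lambda-\lambda_N)U$. We conclude that
$$\lambda-\lambda_N\ge\frac{c_b}{6\ell^2}\ge\frac{c_b}{24L^2}.\qquad■$$

### 4.3 Weak disorder

We now assume $d\ge3$, $\mathbb EG=1$, $1/r\le G\le r$ and weak disorder. Then $\lambda=0$, and $Z^N_t$ is a $\mathbb P$-martingale whose successive ratios lie in $[1/r,r]$. Constants may also depend on the exponent $p$ below.

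We use two results of Junk and Lacoin [16, Corollaries 2.8 and 2.11]. In weak disorder, $p^*\ge1+2/d$, and $\mathbb EZ_n^p$ grows exponentially for every $p>p^*$.

**Proof of Theorem 1.3:** *Upper bound.* Let $p\in(1,2]$ with $p<p^*$, and let $C_p=\sup_n\mathbb EZ_n^p$. Start from any configuration, and use Lemma 3.1 with $H=N$ and $n=\lfloor\alpha N^{p-1}\rfloor$.

The variable $\mu(G_{0,n})$ has mean $1$ and $p$-th moment at most $C_p$. It therefore exceeds $1/2$ with probability at least some $c_0>0$. Take $A=8/c_0$, so that $\mathbb P(\rho<n)\le c_0/8$. The potentials before time $t$ are independent of $G_{t,n}$, so
$$\mathbb E\big(\mu(G_{0,n})-\mathcal M_0\big)\le\sum_{t<n}\mathbb E(Z_{n-t};\,Z_{n-t}>N)\le C_p\alpha,$$
$$\mathbb E(\mathcal M_\rho-\mathcal M_0)^2\le\frac AN\sum_{t=1}^n\mathbb E(Z_{n-t}^2;\,Z_{n-t}\le N)\le AC_p\alpha .$$
For small $\alpha$, these bounds give $\mathbb P(Z_n^N\ge1/4)\ge c_0/2$.

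Let $\sigma$ be the first time at which $Z^N_t\le c_0/16$. The martingale property gives $\mathbb P(\sigma\le n,\,Z_n^N\ge1/4)\le c_0/4$, so $\mathbb P(\sigma\le n)\le1-c_0/4$. Let $f\le n\log r$ be the supremum of $\mathbb E\max_{t\le n}\log(1/Z_t^N)$ over initial configurations. Restarting at $\sigma$ gives
$$f\le\log(16r/c_0)+(1-c_0/4)f .$$
So $f\le c$, and $-\lambda_N\le f/n\le cN^{1-p}$ for large $N$.

*Lower bound.* A positive variable $Y$ of mean one satisfies $-\mathbb E\log Y=\mathbb E(Y-1-\log Y)$. The variable $Y=\eta_t^N(G_t)$ is bounded by $r$ and has variance $\mathrm{Var}(G)\,\mathbb E\sum_x\eta_t^N(x)^2\ge\mathrm{Var}(G)/N$. Hence $-\lambda_N\ge1/(cN)$.

Next let $p>p^*$ and $V(\nu)=\sum_x\nu(x)^p$. Since $Z_m^p\le(2m+1)^{d(p-1)}V(\gamma_m)$, we can fix $m$ with $\mathbb EV(\gamma_m)\ge3$. From any initial configuration, (1), Jensen's inequality and the superadditivity of $a\mapsto a^p$ give
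$$\mathbb EV(\gamma_m^N)\ge\mathbb EV(\mu Q_{0,m})\ge3V(\mu).$$
We also have
$$V(\gamma_m^N)=(Z_m^N)^p\,V(\eta_m^N)\le2V(\eta_m^N)+r^{mp}\,1_{\{(Z_m^N)^p>2\}}.$$
Set $v_j=\mathbb EV(\eta^N_{jm})\in[N^{1-p},1]$ and $Y_j=Z^N_{(j+1)m}/Z^N_{jm}$. The two displays yield $3v_j\le2v_{j+1}+r^{mp}\,\mathbb P(Y_j^p>2)$. Summing over $j<J$, we get
$$r^{mp}\sum_{j<J}\mathbb P(Y_j^p>2)\ge JN^{1-p}-2 .$$
Since $\mathbb E(Y_j-1-\log Y_j)\ge\mathbb P(Y_j^p>2)/c$, it follows that $-\lambda_N\ge N^{1-p}/c$.

If $p^*>2$, we take $p=2$ in the upper bound. Otherwise we let $p$ tend to $p^*$ in both bounds. ■

## Appendix

### A.1 Proof of Proposition 3.1

The potentials are fixed, and all expectations are taken under $\mathbb P_G$. The computation along prescribed lines of descent used below is the one behind the tree expansions of [8, 13]. We set
$$\bar Z_t=Z_t^N/Z_t,\qquad m=q(n+1),\qquad\omega=q^2(n+1)^3\chi_n/N .$$

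*Normalizing constants.* Fix $t\le n$. The martingale $\gamma_p^N(G_{p,t})/Z_t$, $p<t$, goes from $1$ to $\bar Z_t$. On the $\mathcal F_{p-1}$-measurable event $\{\bar Z_p\le2\}$, its increment at time $p$ has second moment at most
$$\frac1{NZ_t^2}\ \mathbb E\big(Z_p^N\,\gamma_p^N(G_{p,t}^2);\ \bar Z_p\le2\big)\le\frac{2\chi_n}N .$$
Therefore
$$\mathbb E\big((\bar Z_t-1)^2;\ \max_{p<t}\bar Z_p\le2\big)\le2n\chi_n/N.\tag{13}$$
Let $\mathcal G=\{\max_{t\le n}|\bar Z_t-1|\le1/2\}$. Decomposing according to the first time at which this bound fails, we get $\mathbb P(\mathcal G^c)\le8n^2\chi_n/N\le8\omega$.

*Disjoint lines.* An individual is a pair (generation, label). We tag the $m$ individuals $(t,i)$ with $t\le n$ and $i\le q$. The line of a tagged individual consists of itself and its ancestors. Let $\mathcal D$ be the event that these $m$ lines are disjoint, and set $\Pi=1_{\mathcal D}\prod_{t\le n}\bar Z_t^{\,q}$.

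Given $\mathcal F_p$, the individuals of generation $p+1$ are independent. Each has parent $j$ and position $y$ with probability
$$\frac{Q_{p,p+1}(\xi_p^j,y)}{N\,\eta_p^N(G_p)} .$$
Prescribe the labels along $m$ disjoint lines, and integrate backward in time. The product $\prod_t(Z_t^N)^q$ contains one factor $\eta_p^N(G_p)$ for each line that reaches generation $p+1$, and these factors cancel the denominators. A line ending at time $t$ thus contributes the measure $N^{-t}Z_t\mathbb Q_t$, and it has at most $N^t$ possible labellings. So, for every function $f\ge0$ of the tagged paths,
$$\mathbb E(f\,\Pi)\le(\mathbb Q_0\otimes\dots\otimes\mathbb Q_n)^{\otimes q}(f).$$
Taking for $f$ an indicator function, we see that the total variation distance is at most $\mathbb E(1-\Pi)^+$.

*Intersecting lines.* Take two tagged individuals, of generations $t\le t'$. Let $\mathcal I_p$ be the event that their lines meet for the last time in generation $p$. If $p<t$, the same cancellation after time $p$ gives
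$$\mathbb E\big(Z_t^NZ_{t'}^N\,1_{\mathcal I_p}\,\big|\,\mathcal F_p\big)\le N^{-1}(Z_p^N)^2\,\eta_p^N(G_{p,t}G_{p,t'}).$$
If $p=t<t'$, this holds with $\eta_p^N$ replaced by the Dirac mass at the first tagged individual. By exchangeability, this replacement does not affect the next expectation. Using (1) and the Cauchy-Schwarz inequality, we find
$$\mathbb P(\mathcal I_p\cap\mathcal G)\le4\,\mathbb E\big(\bar Z_t\bar Z_{t'};\ \mathcal I_p,\ \bar Z_p\le2\big)\le\frac{8\,Z_p\,\gamma_p(G_{p,t}G_{p,t'})}{N\,Z_tZ_{t'}}\le\frac{8\chi_n}N .$$
Summing over $p$ and over the pairs gives $\mathbb P(\mathcal D^c\cap\mathcal G)\le4\omega$.

*Conclusion.* On $\mathcal D\cap\mathcal G$ we have $(1-\Pi)^+\le q\sum_{t\le n}|\bar Z_t-1|$. With (13), this gives
$$\mathbb E(1-\Pi)^+\le12\,\omega+\sqrt{2\omega}.$$
The right side is at most $5\sqrt\omega$ when $\sqrt\omega\le1/5$. Otherwise there is nothing to prove. ■

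### A.2 The log-gamma polymer satisfies (KPZ)

Let $1/G$ have the gamma distribution with shape $\theta>0$, and let $\Psi$ be the digamma function. After a rotation of the lattice, $2^nG_n(y)\,Q_{0,n}(0,y)$ is the point-to-point partition function of the log-gamma polymer with $(n+y)/2$ and $(n-y)/2$ steps in the two coordinate directions. For admissible $y$, the slope stays in a compact subset of $(0,\infty)$. We use three published results.

*The limit shape* [20]. The point-to-point free energy is given by
$$\Lambda(v)=-\log2-\max_{0<\varrho<\theta}\Big\{\frac{1+v}2\,\Psi(\varrho)+\frac{1-v}2\,\Psi(\theta-\varrho)\Big\},$$
and $\lambda=\Lambda(0)$. The maximizer $\varrho_v$ solves $(1+v)\Psi'(\varrho)=(1-v)\Psi'(\theta-\varrho)$. It is smooth in $v$ and has a positive derivative. Since $2\Lambda'(v)=\Psi(\theta-\varrho_v)-\Psi(\varrho_v)$, the even function $\Lambda$ satisfies $\Lambda''<0$. This gives $\kappa_0$ and $\kappa_1$.

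*Tail bounds* ([2, Section 3.3.1]; see also [19, Appendix A.1]). There are $n_0$ and $a_0$ such that, for $n\ge n_0$, $a\ge a_0$ and all admissible $y$,
$$\mathbb P(|\mathcal X_n(y)|\ge a)\le c\,\exp\big(-\min(a^{3/2},\,a\,n^{1/3})/c\big).$$
The endpoint factor $G_n(y)$ is harmless here, because $\log G$ has exponential tails. So the variables $\mathcal X_n(y)$ are bounded in $\mathbb L_2$.

*The Tracy-Widom limit* [1, Theorem 1.2]. If $y_n/n\to v\in[-\frac12,\frac12]$, then $\mathcal X_n(y_n)$ converges in law to a positive multiple of a GUE Tracy-Widom variable. That law has full support, so (2) follows by compactness of $[-\frac12,\frac12]$. ■
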